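# Does Masking Make Profiling Unnecessary? PAC Guarantees for Key Recovery without a Leakage Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-profiled side-channel analysis of a bijective S-box is known to need a leakage model: if the leakage is arbitrary, all keys explain the traces equally well. We prove that Boolean masking removes this obstruction. Suppose the AES S-box output is split into $d\ge2$ shares, which leak independently through unknown channels with $T$ output symbols. Let $I$ be the mutual information per trace, so that an adversary who knows the channels needs $\Omega(1/I)$ traces. We give one attack, with no profiling set and no leakage model, that recovers the key from $\widetilde O(dT(d+1/I))$ traces. For $T\ge3$ it succeeds for almost all channels, with a constant determined by at most nine of them. It also succeeds for all channels, with an absolute constant, once $I$ exceeds a constant multiple of $15^{-d}$. The base $15$ is optimal, and the factor $dT$ is necessary. For an arbitrary bijective S-box, we determine the best key rank that can be guaranteed at high masking order.

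**Keywords:** Side Channel Analysis · Masking · Non-profiled Attacks · Probably Approximately Correct Learning · Identifiability.

## 1 Introduction

Side-channel analysis (SCA) relies on knowledge of how a device leaks. A profiled attack obtains this knowledge from labeled traces [2], while a non-profiled attack postulates it, typically as a Hamming-weight model [3]. Nouraniboosjin and Ganji [1] give Probably Approximately Correct (PAC) rank guarantees for both settings. Their non-profiled attack on masked AES uses a nonparametric kernel score, but it still groups traces by Hamming weight, and its guarantee is informative only if the correct key already has a positive expected score gap. They ask how many traces suffice and when further traces cannot help. A full answer must say when such a gap exists.

For unmasked bijective targets, the answer without a model is negative. Generic distinguishers were designed to avoid leakage assumptions [4, 5], but Whitnall, Oswald, and Standaert [6] showed that they cannot succeed against injective targets, because a change of key only relabels the unknown leakage. They proposed adding a preference for simple regression models. Non-profiled attacks on masking likewise fit a prescribed family of leakage functions [9–11] or choose labels such as single bits [12]. Scheme-aware networks [13] exploit the way shares recombine, but are trained under known keys. Information bounds [14] limit all attacks without providing one that is model-free. To our knowledge, no earlier result proves key recovery for a masked bijective target whose share leakages are unknown and otherwise unrestricted.

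**Our approach.** We use the assumption on which proofs of masking security rest, namely that shares leak independently [7, 8]. Under the correct key, every parity of the S-box output is a product of independent parities of the shares. Its correlation with the trace is therefore a rank-one tensor. Moreover, every product statistic has a Walsh spectrum that is bounded in $\ell_{2/d}$, and hence is nearly sparse when the leakage is strong enough. A wrong key mixes the parities and destroys these properties.

The rank argument is in the spirit of Kruskal's uniqueness theorem [15] and its use for latent-variable models [16]. The sparsity argument builds on uncertainty principles for pairs of bases [17] and on a parity argument of Bernasconi and Codenotti [18]. Ranking keys by simplicity goes back to [6]. Here the simplicity is derived from the masking scheme.

**Our contributions.** Table 1 summarizes the results.

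- We prove that almost every masked AES leakage can be attacked without a model (Theorem 4). At low leakage, the cost over a fully informed adversary is a factor $\widetilde O(dT)$, although both may need exponentially many traces in $d$.
- We prove the same for *every* leakage with $I\ge C_0\,15^{-d}$, using a sharp uncertainty principle for field inversion (Theorem 2). At $I=\Theta(15^{-d})$, even a fully informed adversary can fail (Theorem 5).
- We characterize the attainable key rank for every bijective S-box (Theorems 3 and 5), and show that the factor $dT$ cannot be removed (Theorem 6).
- We give an explicit score gap of the kind required in [1], for a score that needs neither the masking order nor the points of interest (Theorem 1).

## 2 Background

**Notation.** Let $M=2^n$ and $\mathbb F=\mathrm{GF}(M)$, with $0^{-1}=0$, and let $\chi_a(y)=(-1)^{\mathrm{Tr}(ay)}$. The indices $a,b$ always range over $\mathbb F\setminus\{0\}$. Logarithms are natural, and $\sigma_2$ denotes the second largest singular value. A *product tensor* has the form $v_1\otimes\cdots\otimes v_d$. The *flattening* of a tensor is the matrix whose columns are indexed by its last coordinate.

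### 2.1 Masked Devices and Key Rank

Fix a bijection $S:\mathbb F\to\mathbb F$. Each execution has a uniform public input $P$ and target $Z=S(P+k^\star)$. The shares $Y_1,\dots,Y_d$ are uniform subject to $\sum_jY_j=Z$. Share $j$ leaks $X_j\sim W_j(\cdot\mid Y_j)$ with values in $[T]$, and the leakages are independent given the shares. Since $Z$ is uniform, **the pairs $(Y_j,X_j)$ are mutually independent**.

The adversary receives $N$ independent copies of $(P,X)$, where $X=(X_1,\dots,X_d)$. It knows $S$, but it knows neither the shares nor the channels $W_j$. As in [1], the rank $R_N$ counts the keys, including $k^\star$, whose score is at least that of $k^\star$.

Let $I=I(Z;X)$, assumed positive, and let $\pi_j$ be the law of $X_j$. Noise is measured by the maximal correlations

$$\rho_j^2=\sup_{\mathbb E u(X_j)^2\le1}\operatorname{Var}\mathbb E[u(X_j)\mid Y_j],\qquad \rho=\Big(\prod_j\rho_j\Big)^{1/d}\le1 .$$

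For each key $k$, the functions $\psi_{k,b}(p)=\chi_b(S(p+k))$ form an orthonormal basis of the centered functions on $\mathbb F$. For $F:\mathbb F\to\mathbb R$, write $\widehat F_k(b)=\mathbb E[F(P)\psi_{k,b}(P)]$ and $\|F\|^2=\operatorname{Var}F(P)$. We call $F$ *$s$-sparse under $k$* if at most $s$ of the coefficients $\widehat F_k(b)$ are nonzero.

### 2.2 Two Known Limits

Suppose first that $d=1$. Key $k$ with the channel $y\mapsto W_1(\cdot\mid S(S^{-1}(y)+k+k^\star))$ produces exactly the same observations as key $k^\star$ with $W_1$. This is the obstruction of [6]. The relabeling preserves $I$, $\rho$, and Lebesgue measure on channels, so neither strong leakage nor genericity helps.

Second, for any $d$, Fano's inequality shows that recovering a uniform key with probability $1-\delta$ requires

$$N\ge\frac{(1-\delta)\log M-\log2}{I},\tag{1}$$

even when the channels are known [14].

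### 2.3 The AES S-box

An *inversion S-box* is $S(x)=A(x^{-1})$ with $A$ an $\mathbb F_2$-affine bijection. The AES S-box is of this form with $n=8$. Composition with $A$ permutes the nontrivial characters up to sign, so we take $A$ to be the identity in the proofs of Lemma 3 and Theorem 2.

We use two standard facts. For $n=8$ and $c\ne0$, the Kloosterman sum $K(c)=\sum_{u\in\mathbb F}\chi_1(u^{-1}+cu)$ satisfies $|K(c)-1|\le32$ [19] and $K(c)\equiv4\,\mathrm{Tr}(c)\pmod 8$ [20]. In particular, $-28\le K(c)\le32$. Also, the algebraic degree of a function $\mathbb F\to\mathbb F_2$ is the largest binary weight of an exponent in its univariate polynomial of degree less than $M$ [21].

## 3 Key Distinguishability under Masking

From now on, $d\ge2$. This section concerns population quantities.

### 3.1 Product Structure of the Correct Key

Define vectors $v_{j,a}\in\mathbb R^T$ and tensors $\Theta_{k,b}\in(\mathbb R^T)^{\otimes d}$ by

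$$v_{j,a}(x)=\mathbb E\big[\chi_a(Y_j)\mathbf 1[X_j=x]\big],\qquad \Theta_{k,b}(x)=\mathbb E\big[\psi_{k,b}(P)\mathbf 1[X=x]\big].$$

For functions $u=(u_1,\dots,u_d)$, the associated multilinear form is $\Theta_{k,b}(u)=\mathbb E[\psi_{k,b}(P)\prod_ju_j(X_j)]$. These numbers are the coefficients under key $k$ of

$$F_u(p)=\mathbb E\Big[\prod_ju_j(X_j)\;\Big|\;P=p\Big].$$

Finally, let $G_k(b,a)=\mathbb E[\psi_{k,b}(P)\psi_{k^\star,a}(P)]$.

**Lemma 1 (Product structure).** *We have*

$$\Theta_{k^\star,a}=\bigotimes_jv_{j,a},\qquad \Theta_{k,b}=\sum_aG_k(b,a)\,\Theta_{k^\star,a},\tag{2}$$

$$\sum_a|\Theta_{k^\star,a}(u)|^{2/d}\le r(u):=\prod_j\big(\operatorname{Var}\mathbb E[u_j(X_j)\mid Y_j]\big)^{1/d}.\tag{3}$$

*If $\mathbb Eu_j(X_j)^2\le1$ for all $j$, then $r(u)\le\rho^2$.*

*Proof.* The first identity follows from $\psi_{k^\star,a}(P)=\prod_j\chi_a(Y_j)$ and independence. The second is a change of basis. Thus $\Theta_{k^\star,a}(u)=\prod_jc_{j,a}$, where $c_{j,a}=\mathbb E[u_j(X_j)\chi_a(Y_j)]$. Parseval's identity gives $\sum_a|c_{j,a}|^2=\operatorname{Var}\mathbb E[u_j(X_j)\mid Y_j]$. Hölder's inequality with $d$ equal exponents gives (3). The last claim follows from the definition of $\rho$. ∎

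Let $f_{j,a}(x)=\mathbb E[\chi_a(Y_j)\mid X_j=x]$, set to zero where $\pi_j(x)=0$. Let $\phi_{j,a}=\mathbb Ef_{j,a}(X_j)^2\le1$.

**Lemma 2 (Information and parities).** *Let $\Lambda(z,x)=M\Pr[Z=z\mid X=x]$. Then*

$$\Lambda(z,x)=1+\sum_a\chi_a(z)\prod_jf_{j,a}(x_j),\qquad \frac{\sum_a\prod_j\phi_{j,a}}{2\max\Lambda}\le I\le\sum_a\prod_j\phi_{j,a}.$$

*Proof.* By independence, $\mathbb E[\chi_a(Z)\mid X=x]=\prod_jf_{j,a}(x_j)$, and Fourier inversion gives the formula for $\Lambda$. Under the product of the laws of $Z$ and $X$, we have $\mathbb E(\Lambda-1)^2=\sum_a\prod_j\phi_{j,a}$ and $I=\mathbb E[\Lambda\log\Lambda-\Lambda+1]$. The last integrand lies between $(\Lambda-1)^2/(2\max\Lambda)$ and $(\Lambda-1)^2$. ∎

### 3.2 An Explicit Score Gap

**Lemma 3 (Wrong keys mix parities).** *For the AES S-box and $k\ne k^\star$, all entries satisfy $|G_k(b,a)|\le1/8$. Moreover, for any $a,a'$ there is a $b$ with $|G_k(b,a)|\ge1/64$ and $|G_k(b,a')|\ge1/64$.*

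*Proof.* Put $\nu=k+k^\star$, $\alpha=a/\nu$, and $\gamma=b/\nu$. Substituting $p=k^\star+\nu x$ gives

$$256\,G_k(b,a)=\sum_x\chi_1\big(\alpha x^{-1}+\gamma(x+1)^{-1}\big).$$

For $x\notin\{0,1\}$, the variable $u=x^{-1}+1$ ranges over $\mathbb F\setminus\{0,1\}$, and $(x+1)^{-1}=u^{-1}+1$. These terms sum to $\chi_1(\alpha+\gamma)(K(\alpha\gamma)-1)-1$. The other two terms sum to $\chi_1(\alpha)+\chi_1(\gamma)$. Hence

$$256\,G_k(b,a)=\chi_1(\alpha+\gamma)K(\alpha\gamma)-4\cdot\mathbf 1[\mathrm{Tr}\,\alpha=\mathrm{Tr}\,\gamma=1].$$

The right side is $\pm K(\alpha\gamma)$ or $K(\alpha\gamma)-4$, so its absolute value is at most $32$.

Modulo $8$, the right side equals $4\,\mathrm{Tr}((\alpha+\mathrm{Tr}\,\alpha)\gamma)$. Since $\alpha\ne0$ and $\mathrm{Tr}\,1=0$, we have $\alpha+\mathrm{Tr}\,\alpha\ne0$. Thus $a$ and $a'$ each define a nonzero $\mathbb F_2$-linear form in $\gamma$. Two hyperplanes do not cover $\mathbb F$, so some $\gamma\ne0$ makes both forms equal to $1$. Both sums are then $4$ modulo $8$. ∎

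For the next theorem only, the $X_j$ may take values in any space, and the adversary may see just a function $O$ of $X$. Let $\mathcal U$ be a finite family of complex functions of $O$, each of which factors as $U(O)=\prod_ju_j(X_j)$ with square-integrable factors. Define

$$J(k)=\max_{U\in\mathcal U,\,b}\big|\mathbb E[U(O)\psi_{k,b}(P)]\big|,\qquad \beta=\frac{\max_{U\in\mathcal U}r(u)}{J(k^\star)^{2/d}} .$$

**Theorem 1 (Explicit score gap).** *For the AES S-box, if $J(k^\star)>0$, then every wrong key satisfies $J(k)\le(\beta/8)J(k^\star)$. Suppose also that $\beta<8$ and $|U|\le1$ for all $U\in\mathcal U$, and put $\Delta=(1-\beta/8)J(k^\star)$. Then the empirical version of $J$ has $R_N=1$ with probability at least $1-\delta$ whenever*

$$N\ge16\,\Delta^{-2}\log(4M^2|\mathcal U|/\delta).$$

*Proof.* The proof of Lemma 1 applies to the multilinear forms in this setting as well. Together with Lemma 3, it gives

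$$|\Theta_{k,b}(u)|\le\tfrac18\sum_a|\Theta_{k^\star,a}(u)|\le\tfrac18J(k^\star)^{1-2/d}\,r(u)\le\tfrac\beta8J(k^\star).$$

By Hoeffding's inequality for real and imaginary parts, each empirical mean has error at least $\Delta/2$ with probability at most $4e^{-N\Delta^2/16}$. A union bound over $(k,b,U)$ completes the proof. ∎

For example, let $X_j=\ell(Y_j)+\text{noise}$ and $U=\prod_jX_j$. Then $\beta<8$ says that some parity carries more than one eighth of the variance of the unknown function $\ell$.

If instead $O=\sum_jX_j$ is a superposition of vector-valued leakages, every feature $e^{i\langle w,O\rangle}$ factors. These are the Fourier features of the Gaussian kernel used in [1]. They can be evaluated without knowing $d$ or where the shares leak.

### 3.3 A Sharp Uncertainty Principle

Define the *ambiguity function* of $S$ by

$$L_S(s)=\max_{F\text{ nonconstant}}\#\{k:F\text{ is }s\text{-sparse under }k\}.$$

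The entry bound in Lemma 3 only gives $L_S(7)=1$ for AES. Reduction modulo $2$ locates the exact threshold.

**Theorem 2 (Uncertainty principle for inversion).** *For an inversion S-box with even $n\ge4$,*

$$L_S(2^{n/2}-2)=1,\qquad L_S(2^{n/2}-1)\ge2^{n/2}.$$

*In particular, AES has $L_S(14)=1$ and $L_S(15)\ge16$.*

*Proof.* The subfield $\mathbb K$ of order $2^{n/2}$ is preserved by $p\mapsto(p+k)^{-1}$ for each $k\in\mathbb K$. Its indicator is therefore $(2^{n/2}-1)$-sparse under all these keys. This proves the second claim.

For the first, suppose a nonconstant $F$ is $(2^{n/2}-2)$-sparse under distinct keys $k,k'$. The vanishing of the other coefficients is a rational linear system, so it has a nonconstant integer solution. Subtract its value at $0$ and divide by the greatest common divisor of its values. We may thus assume that $F$ is integer-valued and that $F\bmod2$ is nonconstant.

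We next use the argument of [18]. Suppose an integer-valued function on $\mathbb F_2^n$ has algebraic degree $t\ge1$ modulo $2$. Restrict it to the variables of a top monomial, setting the others to zero. Its sum over this subcube is odd, so all $2^t$ Walsh sums of the restriction are odd, and hence nonzero. Restriction cannot increase the number of nonzero Walsh coefficients, so the original function has at least $2^t$ of them. Our $F$ has fewer than $2^{n/2}$ under either key, counting the constant term. Therefore $F\bmod2$ has degree less than $n/2$ both as a function of $(p+k)^{-1}$ and as a function of $(p+k')^{-1}$.

Write $p=k+(k+k')x$, $u=x^{-1}+1$, and $u'=(x+1)^{-1}+1$. Then $u$ and $u'$ are affine bijective images of $(p+k)^{-1}$ and $(p+k')^{-1}$. Hence $F(p)\bmod2=g(u)=h(u')$, where $g$ and $h$ have degree less than $n/2$. We have $u'=u^{-1}$ for $u\notin\{0,1\}$, while the values $0$ and $1$ are exchanged. With $c=h(0)+h(1)$, this gives

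$$g(u)=h(u^{-1})+c\sum_{i=0}^{M-2}u^i,$$

since the last sum is the indicator of $\{0,1\}$.

The nonconstant monomials of $g$ have exponents of weight less than $n/2$. Inversion sends $u^i$ to $u^{M-1-i}$ for $0<i<M-1$, so those of $h(u^{-1})$ have weight greater than $n/2$. Comparing coefficients at an exponent of weight exactly $n/2$ gives $c=0$. The remaining nonconstant monomials on the two sides are disjoint. Thus $g$ is constant, a contradiction. ∎

### 3.4 Rigid Leakage

**Definition 1 (Rigidity).** Channels $W_1,\dots,W_m$ are *rigid* if the tensors $\bigotimes_{j<m}v_{j,a}$, indexed by $a$, are linearly independent, and every two of the vectors $v_{m,a}$ are linearly independent.

**Lemma 4 (Rigidity is typical).** *Let $S$ be the AES S-box and $T\ge3$.*

1. *Lebesgue-almost every $9$-tuple of channels is rigid. For almost every $W$, the tuple of $255$ copies of $W$ is rigid.*
2. *Fix $d\ge2$. For almost every $(W_1,\dots,W_d)$ and all $k\ne k^\star$, some $\Theta_{k,b}$ has a flattening of rank at least two. The same holds for almost every $W$ when all $W_j=W$.*

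*Proof.* Each generic condition used below is the nonvanishing of finitely many minors, which are polynomials in the channel entries. One example for each minor therefore suffices. Any sufficiently short zero-sum vectors $v_a\in\mathbb R^T$ arise from the channel $W(x\mid y)=1/T+\sum_av_a(x)\chi_a(y)$. Fix two such vectors $h_1,h_2$ that are linearly independent.

For (1), assign distinct words $i(a)\in\{1,2\}^8$ to the $255$ indices, and put $v_{j,a}=h_{i_j(a)}$ for $j\le8$. Let the $v_{9,a}$ span distinct lines. This tuple is rigid. It also shows that the $v_a$ are pairwise independent for almost every $W$. In that case, fix $a$ and choose, for each $a'\ne a$, a linear form that vanishes on $v_{a'}$ but not on $v_a$. The tensor product of these $254$ forms vanishes on every $v_{a'}^{\otimes254}$ with $a'\ne a$, and not on $v_a^{\otimes254}$. These tensors are therefore independent.

For (2), choose $a\ne a'$ and take $b$ from Lemma 3. On all shares, use the channel with $v_a=h_1$, $v_{a'}=h_2$, and the other vectors zero. Then $\Theta_{k,b}=G_k(b,a)h_1^{\otimes d}+G_k(b,a')h_2^{\otimes d}$, whose flattening has rank two. ∎

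*Remark 1 (Additive noise).* Suppose two shares leak $\ell_j(Y_j)$ plus independent noise of any distribution, with $\ell_j:\mathbb F\to\mathbb R^D$ injective. They form a rigid pair after sufficiently fine quantization. Indeed, a vanishing combination of the conditional laws gives $\sum_yc_ye^{i\langle w,\ell_j(y)\rangle}=0$ near $w=0$, so $c=0$. Along refining finite partitions that generate the Borel sets, the spaces of vanishing combinations decrease to $\{0\}$. Being finite-dimensional, they eventually equal $\{0\}$. The Walsh transforms $v_{j,a}$ are then independent as well.

## 4 PAC Guarantees for the Model-Free Attack

For $\delta\in(0,1)$, define the reference budget

$$B=dT\log(dT/\delta)\,(d+1/I).\tag{4}$$

When $I\le1/d$, it is at most $2dT\log(dT/\delta)/I$.

### 4.1 The Attack

The attack has a parameter $s\in\{1,\dots,M-2\}$, and we take $s=14$ for AES. It does not use $I$ or $\rho$. Split the traces into two sets of size $N_0=\lfloor N/2\rfloor$.

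**Step 1: Normalization.** Compute empirical marginals $\widehat\pi_j$ from the first set, and put

$$\xi=\frac{2d\log(4dT/\delta)}{N_0},\qquad \omega_j(x)=\frac{\widehat\pi_j(x)+\xi}{1-1/(2d)} .$$

Call $u$ a *unit* if $\sum_x\omega_j(x)u_j(x)^2=1$ for all $j$. For a tensor $\Theta$, let $\|\Theta\|_\omega$ be the maximum of $|\Theta(u)|$ over units.

**Step 2: Estimation.** Let $\mathcal N$ be a product of $1/(2d)$-nets of the $d$ unit spheres, with $|\mathcal N|\le(5d)^{dT}$. Put $\lambda=dT\log(5d)+\log(2M^2/\delta)$. Divide the second set into $\lceil8\lambda\rceil$ blocks of size $N_1=\lfloor N_0/\lceil8\lambda\rceil\rfloor$. For all $k,b$ and $u\in\mathcal N$, take the median of the block means of $\psi_{k,b}(P)\prod_ju_j(X_j)$, as in [22]. Let $\widehat\Theta_{k,b}$ be a tensor that minimizes the largest deviation from these medians over $\mathcal N$. Put $\eta=8/\sqrt{N_1}$.

**Step 3: Product test.** A key $k$ *survives* if every $\widehat\Theta_{k,b}$ is within $\eta$ of a product tensor in $\|\cdot\|_\omega$. All other keys get score $-\infty$.

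**Step 4: Sparsity score.** Choose a unit $\widehat u$ that maximizes $\max_{k,b}|\widehat\Theta_{k,b}(u)|$. The score of a surviving key $k$ is minus the $(s+1)$-th largest of the numbers $|\widehat\Theta_{k,b}(\widehat u)|$.

### 4.2 Finite-Sample Estimation

**Lemma 5 (Estimation event).** *For $0<\varepsilon\le1/(60\sqrt M)$ there is a constant $C=C(M,\varepsilon)$ with the following property. If $N\ge CB$, then $\eta\le\varepsilon\sqrt I$, and with probability at least $1-\delta$, for all $j,k,b$,*

$$\pi_j\le\omega_j\le3,\qquad\|\widehat\Theta_{k,b}-\Theta_{k,b}\|_\omega\le\eta,\qquad\|F_{\widehat u}\|\ge\tfrac16\sqrt{I/M}.\tag{5}$$

*Proof.* By (4), a sufficiently large $C$ ensures both $\eta\le\varepsilon\sqrt I$ and $3T\xi(d+M/I)\le1$.

Put $\lambda_0=\log(4dT/\delta)$. By Bernstein's inequality, with probability at least $1-\delta/2$, all $j$ and $x$ satisfy

$$|\widehat\pi_j(x)-\pi_j(x)|\le\sqrt{\frac{2\pi_j(x)\lambda_0}{N_0}}+\frac{2\lambda_0}{3N_0}\le\frac{\pi_j(x)}{2d}+\xi .$$

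Then $\pi_j\le\omega_j\le(1+2/d)\pi_j+3\xi\le3$. Condition on a first set for which this holds.

The $X_j$ are independent, so $\mathbb E\prod_ju_j(X_j)^2\le1$ for every unit $u$. By Chebyshev's inequality, each block mean is within $2/\sqrt{N_1}=\eta/4$ of $\Theta_{k,b}(u)$ with probability at least $3/4$. By Hoeffding's inequality, the median fails this bound with probability at most $e^{-\lambda}$. Thus all medians are accurate with probability at least $1-\delta/2$.

On that event, the choice of $\widehat\Theta_{k,b}$ implies that $E=\widehat\Theta_{k,b}-\Theta_{k,b}$ has $|E(u)|\le\eta/2$ on $\mathcal N$. Replacing the factors of a unit by net points, one at a time, gives $\|E\|_\omega\le\eta/2+\|E\|_\omega/2$. Hence $\|E\|_\omega\le\eta$.

By Lemma 2, some $a$ has $\prod_j\phi_{j,a}\ge I/M$. Since each $\phi_{j,a}\le1$,

$$\sum_j\phi_{j,a}^{-1}\le d-1+\prod_j\phi_{j,a}^{-1}\le d+M/I .$$

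Also $\langle v_{j,a},f_{j,a}\rangle=\phi_{j,a}$, and $|f_{j,a}|\le1$ gives $\sum_x\omega_j(x)f_{j,a}(x)^2\le(1+2/d)\phi_{j,a}+3T\xi$. Testing against the normalized functions $f_{j,a}$ yields

$$\|\Theta_{k^\star,a}\|_\omega^2\ge\prod_j\frac{\phi_{j,a}}{1+2/d+3T\xi/\phi_{j,a}}\ge e^{-3}\frac IM\ge\frac{I}{25M}.$$

By the choice of $\widehat u$, some coefficient $\Theta_{k,b}(\widehat u)$ of $F_{\widehat u}$ has absolute value at least $\frac15\sqrt{I/M}-2\eta\ge\frac16\sqrt{I/M}$. ∎

### 4.3 Single-Attack Rank Certificate

Let $\tau_k(F)$ be the $(s+1)$-th largest of the numbers $|\widehat F_k(b)|$. Suppose $L_S(s)<M$. On centered functions with $\|F\|=1$, the $(L_S(s)+1)$-th smallest of the numbers $\tau_k(F)$ is continuous, and it is positive by the definition of $L_S$. By compactness it has a minimum $\theta=\theta(S,s)>0$. Consequently, for every nonconstant $F$, at most $L_S(s)$ keys satisfy $\tau_k(F)<\theta\|F\|$.

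**Lemma 6 (From sparsity to rank).** *On the event (5), we have $R_N\le L_S(s)$ provided that*

$$\tau_{k^\star}(F_{\widehat u})+2\eta<\tfrac\theta6\sqrt{I/M}.\tag{6}$$

*Proof.* By (2) and (5), the correct key survives. Order statistics are $1$-Lipschitz in the maximum norm, so the score of a surviving key $k$ is within $\eta$ of $-\tau_k(F_{\widehat u})$. Every key that scores at least as high as $k^\star$ therefore has $\tau_k(F_{\widehat u})\le\tau_{k^\star}(F_{\widehat u})+2\eta<\theta\|F_{\widehat u}\|$. There are at most $L_S(s)$ such keys. ∎

**Theorem 3 (Rank guarantee for any bijective S-box).** *There are constants $C_0,C$, depending only on $S$ and $s$, such that for all $d\ge2$, all $T$, and all channels,*

$$I\ge C_0\Big(\frac{\rho^2}{s+1}\Big)^d\ \text{ and }\ N\ge CB\quad\Longrightarrow\quad\Pr[R_N\le L_S(s)]\ge1-\delta .$$

*Proof.* The case $L_S(s)=M$ is trivial. Otherwise take $C_0=144M/\theta^2$, and apply Lemma 5 with $\varepsilon<\theta/(24\sqrt M)$. On the event (5), each $\widehat u_j$ has second moment at most one under $\pi_j$. Hence (3) gives

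$$\tau_{k^\star}(F_{\widehat u})\le\Big(\frac{\rho^2}{s+1}\Big)^{d/2}\le\frac\theta{12}\sqrt{I/M}.$$

Thus (6) holds. ∎

### 4.4 Exact Recovery for AES

**Theorem 4 (Model-free recovery of a masked AES key byte).** *Let $S$ be the AES S-box, $d\ge2$, and $s=14$. In each of the following cases, $N\ge CB$ implies $\Pr[R_N=1]\ge1-\delta$.*

- *(a) $I\ge C_0(\rho^2/15)^d$. Here $C_0$ and $C$ are absolute constants.*
- *(b) $W_1,\dots,W_m$ are rigid for some $m\le d$. Here $C$ depends only on these $m$ channels.*
- *(c) $T\ge3$, and the first $\min\{d,9\}$ channels lie outside a fixed Lebesgue-null set. Here $C$ depends only on these channels.*
- *(d) $T\ge3$, and all shares use one channel $W$ outside a fixed null set. Here $C$ depends only on $W$.*

*In (b) and (c), the remaining channels are arbitrary, and $C$ does not depend on how many there are.*

*Proof.* Case (a) follows from Theorems 2 and 3. In the other cases, we work on the event (5) and choose $\varepsilon$ last.

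*Case (b).* Let $V$ have columns $\bigotimes_{j<m}v_{j,a}$, and let $V'$ have columns $v_{m,a}$. Rigidity gives

$$\kappa=\sigma_{\min}(V)\cdot\min_{a\ne a'}\sigma_2\big([v_{m,a},v_{m,a'}]\big)>0 .$$

The correct key survives, so we are done if no wrong key does. Suppose that $k\ne k^\star$ survives. Each $\Theta_{k,b}$ is then within $2\eta$ of a product tensor.

Put $w_a=\prod_{j>m}\langle v_{j,a},\widehat u_j\rangle$, and insert $\widehat u_j$ into $\Theta_{k,b}$ for all $j>m$. By (2), the resulting tensor has flattening $VD_bV'^{\top}$, where $D_b$ is diagonal with entries $G_k(b,a)w_a$. Coordinate vectors have $\omega_j$-norm at most $\sqrt3$. Hence each of the $T^m$ entries of this matrix is within $2\cdot3^{m/2}\eta$ of the corresponding entry of a matrix of rank at most one. It follows that

$$\sigma_2(VD_bV'^{\top})\le2(3T)^{m/2}\eta .\tag{7}$$

Let $a,a'$ index the largest and second largest of the $|w_a|$, and take $b$ from Lemma 3. Since $V$ has full column rank, $\sigma_2(VD_bV'^\top)\ge\sigma_{\min}(V)\,\sigma_2(D_bV'^\top)$. Deleting all rows of $D_bV'^\top$ except $a$ and $a'$ cannot increase $\sigma_2$. Therefore

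$$\sigma_2(VD_bV'^{\top})\ge\kappa\,|w_{a'}|/64 .$$

Every factor satisfies $|\langle v_{j,c},\widehat u_j\rangle|\le1$, so $|\Theta_{k^\star,c}(\widehat u)|\le|w_c|$ for all $c\ne0$. Combining these bounds gives

$$\tau_{k^\star}(F_{\widehat u})\le|w_{a'}|\le128\,(3T)^{m/2}\eta/\kappa .$$

As $\eta\le\varepsilon\sqrt I$, condition (6) holds once $\varepsilon$ is small in terms of $\kappa$, $m$, and $T$. Lemma 6 and Theorem 2 give $R_N=1$.

*Cases (c) and (d).* For $d\ge9$ in (c), and for $d\ge255$ in (d), apply Lemma 4(1) and case (b). Finitely many values of $d$ remain. For each of them, Lemma 4(2) gives every wrong key a flattening with $\sigma_2>0$. The derivation of (7) did not use rigidity. With $m=d$, it shows that every flattening of a surviving key has $\sigma_2\le2(3T)^{d/2}\eta$. Since $\eta\le\varepsilon\sqrt{\log M}$, a sufficiently small $\varepsilon$ eliminates all wrong keys. ∎

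**Corollary 1 (Comparison with the informed adversary).** *Suppose an adversary who knows the channels recovers a uniform AES key byte with probability at least $1/2$ from $N^\star\le15^d/C_0$ traces. Then the model-free attack succeeds with probability at least $1-\delta$ from $O(dT\log(dT/\delta)(d+N^\star))$ traces, with an absolute implied constant.*

*Proof.* By (1), $I\ge1/N^\star\ge C_015^{-d}$. Since $\rho\le1$, Theorem 4(a) applies. ∎

## 5 Optimality of the Guarantees

### 5.1 When Additional Traces Cannot Help

**Theorem 5 (Indistinguishable keys).** *Let $d\ge2$.*

1. *For every bijective $S$ and $1\le s\le M-1$, there are $L_S(s)$ devices with distinct keys and the same law of $(P,X)$, each satisfying $I\ge\frac12(\rho^2/s)^d$.*
2. *For the AES S-box, there are channels with $I\ge\frac13\,15^{-d}$ under which sixteen keys give the same law of $(P,X)$.*

*Proof.* For (1), take a centered $F$ with $\|F\|=1$ that is $s$-sparse under $L_S(s)$ keys. For each such key $k$, define leakages $X_j\in\{\pm1\}$ by

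$$\mathbb E[X_j\mid Y_j=y]=\sum_ac_{j,a}\chi_a(y),\qquad|c_{j,a}|=|\widehat F_k(a)|^{1/d}/s .$$

Give $c_{1,a}$ the sign of $\widehat F_k(a)$, and take the other coefficients nonnegative. These are valid channels because $\sum_a|c_{j,a}|\le1$, and they have $\rho^2\le1/s$.

Given $P$, any $d-1$ shares are independent and uniform. Thus every nonempty proper subproduct of the $X_j$ has conditional mean zero. By Lemma 1, the full product has conditional mean $s^{-d}F(P)$. The law of $(P,X)$ therefore does not depend on $k$. Pinsker's inequality gives $I\ge\frac12s^{-2d}\ge\frac12(\rho^2/s)^d$.

For (2), let $\mathbb K$ be the subfield of order $16$. Let $H_1=A(\mathbb K)$, and for $j\ge2$ let $H_j=H$ be the parallel linear subspace. Put $X_j=\mathbf 1[Y_j\in H_j]$. Then $f_{j,a}=0$ unless $\chi_a$ is constant on $H$. For the fifteen such $a$, we have $f_{j,a}=\pm f$, where $f(1)=1$ and $f(0)=-1/15$, with the sign of $\chi_a$ on $H_j$. Hence $\phi_{j,a}=1/15$, and Lemma 2 gives

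$$\Lambda(z,x)=1+\big(16\cdot\mathbf 1[z\in H_1]-1\big)\prod_jf(x_j)\le16,\qquad \frac{15^{1-d}}{32}\le I\le15^{1-d}.$$

Finally, $Z\in H_1$ exactly when $P+k^\star\in\mathbb K$. The observations therefore depend only on the coset $k^\star+\mathbb K$. ∎

At most $r$ keys can have rank at most $r$. On one of the devices in part (1), any attack thus has $\Pr[R_N\le r]\le r/L_S(s)$, whatever $N$ is.

Now fix $\beta\in(s,s+1)$ and let $d$ be large. Theorems 3 and 5 show that **the best rank that can be guaranteed with arbitrarily high confidence, over all devices with $I\ge(\rho^2/\beta)^d$, is exactly $L_S(s)$**. The case $s=M-1$, for which $L_S(s)=M$, also shows that Theorem 4 cannot hold for all channels.

### 5.2 Attack-Trace Complexity

**Theorem 6 (Cost of unknown channels).** *Let $S$ be bijective, $d\ge2$, $T\ge4$ even, and $0<\varrho\le1$. There is a family of devices with $\rho=\varrho$ and a common $I\in[\varrho^{2d}/2,\varrho^{2d}]$ on which every non-profiled attack with $N\le dT/(40I)$ has average success probability at most $\sqrt{3/M}$.*

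*Proof.* We use the standard second-moment method. Write $T=2h$, and index the symbols by $(i,e)\in[h]\times\{\pm1\}$. Draw a uniform key and independent uniform signs $\zeta_{j,i}$, and set

$$W_j((i,e)\mid y)=\big(1+\varrho\,e\,\zeta_{j,i}\chi_1(y)\big)/T .$$

Then $\rho_j=\varrho$. Relative to the uniform law, one observation has density $1+\varrho^d\psi_{k,1}(p)\prod_je_j\zeta_{j,i_j}$. The bounds on $I$ follow from Pinsker's inequality and Lemma 2.

Let $Q$ be the uniform law of $N$ observations, and let $Q_k$ be their law under key $k$, averaged over $\zeta$. Put $\gamma=N\varrho^{2d}\le dh/10$. Let $V,V_1,\dots,V_d$ be independent averages of $h$ uniform signs. Then

$$\mathbb E_Q\Big(\frac{dQ_k}{dQ}\Big)^2=\mathbb E\Big(1+\varrho^{2d}\prod_jV_j\Big)^N\le\mathbb Ee^{\gamma\prod_jV_j}=\sum_{t\ge0}\frac{\gamma^{2t}}{(2t)!}\big(\mathbb EV^{2t}\big)^d .$$

We have $\mathbb EV^{2t}\le(2t-1)!!/h^t\le(t/h)^t$ and $(2t)!\ge(2t/e)^{2t}$. For $1\le t\le h/2$, the $t$-th term is therefore at most

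$$\Big[\Big(\frac{e\gamma}{2h}\Big)^22^{-(d-2)}\Big]^t\le\Big[\frac{e^2d^2}{100\cdot2^d}\Big]^t\le10^{-t}.$$

For $t>h/2$, we have $\mathbb EV^{2t}\le\mathbb EV^{2\lfloor h/2\rfloor}\le2^{-h/3}$. These terms sum to at most $e^\gamma2^{-dh/3}\le1$. The second moment is thus at most $3$.

If $\widehat k$ is the attack's output, two applications of Cauchy–Schwarz give

$$\frac1M\sum_kQ_k(\widehat k=k)\le\frac1M\sum_k\sqrt{3\,Q(\widehat k=k)}\le\sqrt{3/M}.\qquad∎$$

These devices satisfy Theorem 4(a) once $15^d\ge2C_0$, and they have $I\le1/d$ when $\varrho\le1/2$. In that regime, the worst-case trace complexity at constant confidence is $dT/I$, up to a factor $O(\log(dT))$.

## 6 Discussion

### 6.1 What Masking Changes

Masking reduces the available information, since $\phi_{j,a}\le\rho_j^2$ and Lemma 2 give $I\le M\rho^{2d}$. It also makes the remaining information usable without a model. An unknown injective leakage of an unmasked S-box output hides the key forever. By Remark 1 and Theorem 4, the same leakage applied to two shares reveals it. This does not contradict [6], because our attack uses the XOR structure of the sharing and is not invariant under relabeling of the target.

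For evaluation, this means that withholding a profiling device does not improve the exponent of the trace complexity in $d$ for any device covered by Theorem 4.

### 6.2 Scope of the Trace Bounds

The results concern trace counts, and we report no experiments. The attack of Section 4 assumes that the trace has been divided into one window per share. It searches a net of size up to $(5d)^{dT}$, and we make no claim that it is efficient.

The constant $\theta$ comes from compactness and has not been evaluated. The constants in Theorem 4(b)–(d) deteriorate near degenerate channels, including very noisy ones, and may be very large. Theorem 1 has explicit constants and needs no segmentation, but its threshold is $8$ rather than $15$. Finally, all guarantees rely on independent share leakage and do not cover coupling between shares.

## References

1. Nouraniboosjin, S., Ganji, F.: How many traces suffice? PAC guarantees for profiled and non-profiled side-channel analysis. Manuscript
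2. Chari, S., Rao, J.R., Rohatgi, P.: Template attacks. In: CHES (2002)
3. Brier, E., Clavier, C., Olivier, F.: Correlation power analysis with a leakage model. In: CHES (2004)
4. Gierlichs, B., Batina, L., Tuyls, P., Preneel, B.: Mutual information analysis. In: CHES (2008)
5. Veyrat-Charvillon, N., Standaert, F.X.: Generic side-channel distinguishers: Improvements and limitations. In: CRYPTO (2011)
6. Whitnall, C., Oswald, E., Standaert, F.X.: The myth of generic DPA… and the magic of learning. In: CT-RSA (2014)
7. Chari, S., Jutla, C.S., Rao, J.R., Rohatgi, P.: Towards sound approaches to counteract power-analysis attacks. In: CRYPTO (1999)
8. Prouff, E., Rivain, M.: Masking against side-channel attacks: A formal security proof. In: EUROCRYPT (2013)
9. Dabosville, G., Doget, J., Prouff, E.: A new second-order side channel attack based on linear regression. IEEE Transactions on Computers **62**(8) (2013)
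10. Béguinot, J., Cheng, W., Guilley, S., Rioul, O.: Side-channel expectation-maximization attacks. IACR TCHES **2022**(4), 774–799
11. Cristiani, V., Lecomte, M., Hiscock, T., Maurine, P.: Fit the joint moments: How to attack any masking scheme. IEEE Access **10**, 127412–127427 (2022)
12. Timon, B.: Non-profiled deep learning-based side-channel attacks with sensitivity analysis. IACR TCHES **2019**(2), 107–131
13. Masure, L., Cristiani, V., Lecomte, M., Standaert, F.X.: Don't learn what you already know: Scheme-aware modeling for profiling side-channel analysis against masking. IACR TCHES **2023**(1), 32–59
14. de Chérisey, E., Guilley, S., Rioul, O., Piantanida, P.: Best information is most successful. IACR TCHES **2019**(2)
15. Kruskal, J.B.: Three-way arrays: Rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. Linear Algebra and its Applications **18**(2) (1977)
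16. Allman, E.S., Matias, C., Rhodes, J.A.: Identifiability of parameters in latent structure models with many observed variables. Annals of Statistics **37**(6A), 3099–3132 (2009)
17. Donoho, D.L., Huo, X.: Uncertainty principles and ideal atomic decomposition. IEEE Transactions on Information Theory **47**(7) (2001)
18. Bernasconi, A., Codenotti, B.: Spectral analysis of Boolean functions as a graph eigenvalue problem. IEEE Transactions on Computers **48**(3) (1999)
19. Lachaud, G., Wolfmann, J.: The weights of the orthogonals of the extended quadratic binary Goppa codes. IEEE Transactions on Information Theory **36**, 686–692 (1990)
20. Helleseth, T., Zinoviev, V.: On $\mathbb Z_4$-linear Goethals codes and Kloosterman sums. Designs, Codes and Cryptography **17**, 269–288 (1999)
21. Carlet, C.: Boolean Functions for Cryptography and Coding Theory. Cambridge University Press (2021)
22. Lugosi, G., Mendelson, S.: Mean estimation and regression under heavy-tailed distributions: A survey. Foundations of Computational Mathematics **19** (2019)

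**Table 1:** Key recovery without profiling or a leakage model. The budget $B$ is defined in (4).

| Setting | Guarantee | Limit |
|---|---|---|
| Unmasked bijective S-box | None | All keys are indistinguishable [6] |
| Masked AES, almost all channels, $T\ge3$ | Rank 1 with $O(B)$ traces, channel-dependent constant | $\Omega(1/I)$ traces, even with known channels |
| Masked AES, all channels with $I\ge C_0(\rho^2/15)^d$ | Rank 1 with $O(B)$ traces, absolute constant | Base 15 is optimal; $\Omega(dT/I)$ traces for large $d$ |
| Any masked bijection, $I\ge(\rho^2/\beta)^d$, $s<\beta<s+1$, large $d$ | Rank at most $L_S(s)$ with $O(B)$ traces | No smaller rank can be guaranteed at any budget |
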